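# A Sharp Sampling Limit for Inertial Navigation and Bias Estimation with Guaranteed Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aided navigation filter estimates attitude, position, linear velocity, and inertial sensor biases from camera frames that arrive at discrete times. This paper determines how far apart the frames may be. It is assumed that each frame supplies the pose, the acceleration is bounded, the biases are constant, and the gyroscope bias is known to be below half a turn per frame. Let $\theta$ be the bound on angular speed times the longest permitted frame interval. With noise-free data, a filter that converges for every such motion exists if and only if $\theta<\kappa$, where $\kappa$ is an explicitly defined constant, numerically $5.4509$ (about $312^\circ$). Below this limit, a recursive filter on $\mathbb{SE}_2(3)$ converges from every initial estimate. Its settling time is $O((\kappa-\theta)^{-1/2})$ frames and its gain for small noise is $O((\kappa-\theta)^{-1})$. Neither order can be improved as $\theta\to\kappa$. For periodic frames with small bounded noise in position only, the best guaranteed steady-state error of the accelerometer bias is found exactly for every $\theta<\kappa$. It is independent of the frame rate precisely up to a second constant, $\theta=\kappa_0\approx4.0575$.

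## I. Introduction

A vehicle without satellite positioning commonly navigates by combining an inertial measurement unit (IMU) with observations of known features. The IMU is fast but biased, and the camera is slow. Ludher, Tawhid, and Hashim [1] sought a filter for this setting that compensates both biases and keeps its errors in a predefined envelope, in the sense of [2]. Their analysis assumes continuous feature measurements, and their envelope covers attitude and position. Their discrete algorithm is not analyzed, and it widens the envelope when an error exceeds it. This raises the question of which guarantees are possible at a given frame rate.

With continuous measurements and both biases, global exponential convergence is obtained in [3], [4]. With intermittent measurements and an unbiased IMU, local stability is shown in [5], and a large domain of attraction in [6]. Preintegration methods estimate both biases from frames by local optimization [7], [8], and local identifiability from a few poses under generic motion is studied in [9]. Loss of observability through sampling is classical for linear time-invariant systems [10]. For a steadily spinning vehicle, that criterion detects no loss below a full turn per frame. None of these results gives the limit for arbitrary motion. It turns out to be strictly less than a full turn, and the worst motion is not a steady spin.

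Under Assumptions 1 and 2 below, the contributions are as follows:

1. For $\theta<\kappa$ and small noise, a recursive filter drives all five errors to a noise-dependent level faster than any exponential, from any initial estimate and with possibly irregular frames (Theorem 1).
2. For $\theta\ge\kappa$, no estimator converges for all motions. Just below $\kappa$, every estimator needs on the order of $(\kappa-\theta)^{-1/2}$ frames (Theorem 2).
3. For periodic frames and small noise in position only, the minimax steady-state error of the accelerometer bias is determined exactly (Theorem 3).

The filter uses the usual preintegration Jacobians [7]. The proofs borrow the two-point argument of optimal recovery [11], summed dissipation inequalities [12], and the relation between differences and derivatives used in extremal interpolation [13]. The main new ingredient is a sharp inequality for curves of bounded speed on the sphere.

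Section II sets up the problem and proves this inequality. Section III presents the filter, and Section IV the limits that apply to all estimators. Section V gives numerical values, and Section VI concludes.

## II. Navigation Framework

### A. Preliminaries

The Euclidean and spectral norms are written $\|\cdot\|$. For $x\in\mathbb R^3$, $[x]_\times$ is the matrix of the cross product with $x$. The vector $\Upsilon(M)$ is defined by $[\Upsilon(M)]_\times=(M-M^\top)/2$, so $\|\Upsilon(M)\|\le\|M\|$. The plane spanned by the basis vectors $\mathbf e_1,\mathbf e_2$ is identified with $\mathbb C$. Also, $\mathrm{Si}(y)=\int_0^y x^{-1}\sin x\,dx$.

### B. Navigation Dynamics and Measurements

The attitude, position, and velocity $(R,P,V)\in\mathbb{SE}_2(3)$ satisfy

$$\dot R=R[\Omega]_\times,\qquad \dot P=V,\qquad \dot V=Ra+\mathsf g,\tag{1}$$

where $\mathsf g$ is the known gravity vector. The IMU continuously supplies

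$$\Omega_m=\Omega+b_\Omega+n_\Omega,\qquad a_m=a+b_a+n_a,$$

with constant unknown biases $b_\Omega,b_a$ and noise $\|n_\Omega\|,\|n_a\|\le\varepsilon$.

**Assumption 1.** Frames arrive at times $0=t_0<t_1<\cdots$, with $\tau h\le h_k:=t_{k+1}-t_k\le h$ for known $h>0$ and $\tau\in(0,1]$. Frame $k$ supplies $\bar R_k\in\mathbb{SO}(3)$ and $\bar P_k\in\mathbb R^3$ such that $\|\bar R_k-R(t_k)\|\le\varepsilon$ and $\|\bar P_k-P(t_k)\|\le\varepsilon$.

Without noise, this is equivalent to measuring $R^\top(p_i-P)$ at each frame for three known non-collinear features $p_i$, the sensor model of [1]. The pose is recovered from them in closed form [14].

**Assumption 2.** The signals $\Omega,a$ are measurable, with $\|\Omega\|\le\omega$ and $\|a\|\le\bar a$, and $\|b_\Omega\|\le\bar b$. The bounds are known, with $\omega>0$, $\bar a>\|\mathsf g\|$, and $\bar bh<\pi$. The bias $b_a$ is arbitrary.

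Such a motion is called *admissible*. The condition $\bar bh<\pi$ excludes ordinary aliasing: hovering vehicles with vertical spins $\pm\pi/h$ and gyroscope biases $\mp\pi/h$ produce the same data at period $h$.

Define $\theta=\omega h$. **From now on time is measured in units of $h$**, so $h=1$ and $\omega=\theta$. Throughout, $\nu=\theta/2$.

### C. Estimates and Errors

An *estimator* is any causal map from the data to estimates. Let $\tilde V=V-\hat V$, $\tilde b_\Omega=b_\Omega-\hat b_\Omega$, $\tilde b_a=\hat b_a-b_a$, and

$$\mathcal E=\|R-\hat R\|+\|P-\hat P\|+\|\tilde V\|+\|\tilde b_\Omega\|+\|\tilde b_a\|.$$

A unit error $\mathbf e$ in the accelerometer bias causes a position error $p$ with $\ddot p=u:=R\mathbf e$. The curve $u$ lies on the unit sphere and has speed at most $\theta$. Let $\Lambda_k$ be the piecewise linear function equal to $1$ at $t_k$ and $0$ at the other frames. Then

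$$\frac{p(t_{k+1})-p(t_k)}{h_k}-\frac{p(t_k)-p(t_{k-1})}{h_{k-1}}=\int\Lambda_ku\,dt.\tag{2}$$

The bias error can be hidden from the camera if all these integrals vanish.

A *$\theta$-arc* is a $\theta$-Lipschitz map $u:[0,1]\to\mathbb S^2$. With $A=u(0)$ and $B=u(1)$, define

$$\alpha=\int_0^1(1-x)\,u\cdot A\,dx,\qquad\beta=\int_0^1x\,u\cdot B\,dx,\qquad F(u)=\alpha+\beta .$$

Rescaling $[t_k,t_{k+1}]$ to $[0,1]$ gives a $\theta$-arc with values $\alpha_k,\beta_k$, and

$$u(t_k)\cdot\int\Lambda_ku\,dt=h_{k-1}\beta_{k-1}+h_k\alpha_k.\tag{3}$$

Summing (3) shows that what matters is the sign of $F$ on a single arc.

### D. The Critical Angle

For $\gamma\in[0,\pi]$ define

$$f(\theta,\gamma)=2\int_0^{1/2}\min_{0\le y\le\theta x}\big[(1-x)\cos y+x\cos(y+\gamma)\big]\,dx,\tag{4}$$

$$\kappa=\min\Big\{\theta:\ \min_\gamma f(\theta,\gamma)\le0\Big\},\qquad\delta=\kappa-\theta.\tag{5}$$

The function $f$ is nonincreasing in $\theta$ and $\frac14$-Lipschitz in each variable. For $x\le1/2$ write $1-x+xe^{i\gamma}=r(x)e^{i\psi(x)}$, with $0\le\psi\le\gamma/2$. The bracket in (4) equals $r\cos(y+\psi)$, so it is minimized at

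$$\varphi_{\theta,\gamma}(x)=\min\{\theta x,\ \pi-\psi(x)\}.$$

A *profile* is a Lipschitz function $\varphi$ on $[0,1]$ with $\varphi(0)=0$ and $\varphi(x)+\varphi(1-x)=\Phi:=\varphi(1)$. It is a *$\theta$-profile* if it is $\theta$-Lipschitz. Write $F_\varphi=F(e^{i\varphi})$.

If $\gamma<\pi$ and $\theta+\gamma\ge2\pi$, then $\varphi_{\theta,\gamma}$ extends to a profile with $\Phi=2\pi-\gamma$ and $F_\varphi=f(\theta,\gamma)$. Since $\psi'=\sin\gamma/r^2\le2\tan(\gamma/2)$, it is a $\theta$-profile whenever

$$\theta+\gamma\ge2\pi,\qquad2\tan(\gamma/2)\le\theta.\tag{6}$$

Two direct integrations will be needed. The $\theta$-profile equal to $\min\{\theta x,\zeta\}$ on $[0,1/2]$, where $0<\zeta\le\nu$, has $\Phi=2\zeta$ and

$$\theta^2F_\varphi=4\sin^2\zeta+(\theta-2\zeta)(2\sin\zeta+\theta\cos\zeta).\tag{7}$$

Also,

$$\theta^2\int_0^{1/2}x\sin(\theta(1-x))\,dx=\nu\cos\nu+\sin\nu-\sin\theta.\tag{8}$$

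**Lemma 1.** *Every $\theta$-arc whose endpoints make an angle $\gamma$ satisfies $F\ge f(\theta,\gamma)$. Moreover, $5<\kappa<5.5$. Any minimizer $\gamma_*$ of $f(\kappa,\cdot)$ satisfies $2\pi-\kappa<\gamma_*<\pi-0.9$. Hence $\varphi_*:=\varphi_{\kappa,\gamma_*}$ is a $\kappa$-profile with $F_{\varphi_*}=0$.*

*Proof.* One has $F=\int u\cdot w$ with $w=(1-x)A+xB$. For $x\le1/2$, the vector $w$ has length $r$ and makes the angle $\psi$ with $A$. The angle between $u(x)$ and $A$ is at most $\theta x$. Thus $u\cdot w\ge r\cos\min\{\pi,\psi+\theta x\}$. The other half is symmetric, which proves the first claim.

For $\theta=5.5$ and $\zeta=2.5$, the right side of (7) is below $-0.17$, so $\kappa<5.5$. On the other hand,

$$f(5,\gamma)\ge2\int_0^{1/2}[(1-x)\cos5x-x]\,dx>0.013 .$$

So $\kappa>5$, and $f(\kappa,\gamma_*)=0$ by continuity. Since $f(\kappa,\pi)=4(1-\cos(\kappa/2))/\kappa^2>0.23$, the Lipschitz bound gives $\pi-\gamma_*>0.9$. Therefore $2\tan(\gamma_*/2)\le4/(\pi-\gamma_*)<4.5$.

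Let $f_0(\gamma)$ be the integral (4) with $y=\kappa x$ in place of the minimum. Then $f(\kappa,\cdot)\le f_0$, with equality on $[0,2\pi-\kappa]$. The derivative

$$f_0'(\gamma)=-2\int_0^{1/2}x\sin(\kappa x+\gamma)\,dx$$

is a sinusoid in $\gamma$. It is negative at $0$. By (8) it is also negative at $2\pi-\kappa$, because $(\kappa/2)\cos(\kappa/2)<-2$. The interval is shorter than $\pi$, so $f_0'<0$ on all of it. No point of this closed interval can then minimize $f(\kappa,\cdot)$, and (6) holds at $(\kappa,\gamma_*)$. ∎

The next step measures how far an arc is from a profile. Given both, set

$$s_0=\sin\varphi,\qquad s_1=\sin(\Phi-\varphi),\qquad d=(\sin\Phi)\,u-s_1A-s_0B,$$

$$c_A=u\cdot A-\cos\varphi,\qquad c_B=u\cdot B-\cos(\Phi-\varphi),\qquad\sigma=A\cdot B-\cos\Phi .$$

The quantities $d,c_A,c_B,\sigma$ all vanish for $u=e^{i\varphi}$. Expanding therefore gives

$$\|d\|^2=2s_0s_1\sigma-2\sin\Phi\,(s_1c_A+s_0c_B),\qquad F(u)-F_\varphi=\int_0^1[(1-x)c_A+xc_B]\,dx.\tag{9}$$

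**Lemma 2.** *Let $\theta<2\pi$, $2\pi-\theta\le\gamma<\pi$, $\varphi=\varphi_{\theta,\gamma}$, and $s=\sin\gamma$. Put $W_0(x)=W_0(1-x)=2ss_0(x)/x$ for $0<x\le1/2$. Every $\theta$-arc satisfies*

$$(1-x)c_A+xc_B\ge\frac{\|d\|^2}{W_0}-\frac{xs_1}{s}\,\sigma\qquad(0<x\le1/2),\tag{10}$$

$$F(u)\ge f(\theta,\gamma)-\frac{2\sigma}{s}\int_0^{1/2}xs_1\,dx+\int_0^1\frac{\|d\|^2}{W_0}\,dx.\tag{11}$$

*The same holds for any measurable $u:[0,1]\to\mathbb S^2$ with $u(x)\cdot A\ge\cos\theta x$ and $u(1-x)\cdot B\ge\cos\theta x$ for $x<1/2$, with (10) holding for these $x$.*

*Proof.* Here $\sin\Phi=-s$. By (9), the left side of (10) minus its right side equals

$$\frac{(1-x)s_0-xs_1}{s_0}\,c_A=\frac{r\sin(\varphi+\psi)}{s_0}\,c_A .$$

This vanishes where $\varphi=\pi-\psi$. Elsewhere $\varphi=\theta x$, and both factors are nonnegative. Integrating (10) for the arc and for its reversal gives (11). ∎

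**Lemma 3.** *For $5\le\theta\le\kappa$, one has $f(\theta,\gamma)\ge\delta/100$ for all $\gamma$, and every $\theta$-arc satisfies*

$$\alpha+\beta\ge\frac{\delta}{200}+\frac{(\alpha-\beta)^2}{32}.\tag{12}$$

*Proof.* On $[1/8,1/4]$ one has $r\ge1/2$ and $\sin\psi\le x/(1-x)\le1/3$. The angles between $\psi+\theta x$ and $\psi+\kappa x$ thus lie in $[0.62,1.73]$, where the sine exceeds $1/2$. It follows that

$$f(\theta,\gamma)\ge f(\kappa,\gamma)+\frac\delta2\int_{1/8}^{1/4}x\,dx\ge\frac{\delta}{100}.$$

By Lemma 1, $F\ge\delta/100$.

Next insert $y=\varphi_*(x)$ in (4). The resulting smooth function of $\gamma$ is at least $f(\kappa,\gamma)\ge0$, and it vanishes at $\gamma_*$. Its derivative there is zero, which means $\int_0^{1/2}xs_1=0$ for $\varphi_*$. Lemma 2 at $(\kappa,\gamma_*)$, with $W_0\le2s\kappa$, gives $F\ge\int\|d\|^2/(2s\kappa)$.

The function $(s_1A+s_0B)\cdot((1-x)A-xB)$ is odd about $x=1/2$. Hence

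$$\int_0^1d\cdot((1-x)A-xB)\,dx=-s(\alpha-\beta),$$

and $\int\|d\|^2\ge s^2(\alpha-\beta)^2$. Lemma 1 gives $s=\sin\gamma_*>0.7$, so $F\ge(\alpha-\beta)^2/16$. Averaging the two lower bounds proves (12). ∎

## III. Nonlinear Navigation Filter Design

### A. Information Guaranteed by a Block of Frames

For $\theta<\kappa$ define a block length $m$ and a margin $\mu$ by

$$(m,\mu)=\begin{cases}(1,\ \tau/50),&\theta\le5,\\[2pt]\big(\lceil252/\sqrt{\tau\delta}\,\rceil,\ \tau\delta/800\big),&5<\theta<\kappa.\end{cases}\tag{13}$$

**Lemma 4.** *Let $G_k=\int\Lambda_kR\,dt$. For every admissible motion and every $j\ge0$,*

$$\sum_{k=j+1}^{j+m}G_k^\top G_k\succeq m\mu^2\mathbf I_3 .$$

*Proof.* Take $j=0$ and $u=R\mathbf e$ with $\|\mathbf e\|=1$. If $\theta\le5$, then $\alpha_k$ and $\beta_k$ are each at least

$$\int_0^1(1-x)\cos\min\{\pi,5x\}\,dx=\frac{2-(5-\pi)^2/2}{25}>\frac1{100},$$

and (3) gives the claim.

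Otherwise let $N=m+1$ and $w_k=\sin^2(\pi k/N)$. Completing the square in (12) yields

$$w_k\alpha_k+w_{k+1}\beta_k\ge\frac{(w_k+w_{k+1})\delta}{400}-\frac{4(w_k-w_{k+1})^2}{w_k+w_{k+1}}\ge\frac{(w_k+w_{k+1})\delta}{400}-\frac{8\pi^2}{N^2}.$$

Multiply by $h_k$ and sum over $0\le k<N$. Since $w_0=w_N=0$, (3) gives

$$\sum_{k=1}^m\|G_k\mathbf e\|\ge\frac{\tau N\delta}{400}-\frac{8\pi^2}{N}\ge m\mu .$$

The Cauchy–Schwarz inequality completes the proof. ∎

### B. Nonlinear Filter with Bias Compensation

The filter uses a coarse value $b^0$ with $\|b_\Omega-b^0\|\le1/20$. If $\bar b\le1/20$, take $b^0=0$. For larger $\bar b<\pi$, Appendix A obtains $b^0$ from the first frame interval. Let $\Pi$ be the projection onto the ball of radius $1/20$ about $b^0$.

On $[t_k,t_{k+1})$ the bias estimates are constant, and

$$\dot{\hat R}=\hat R[\Omega_m-\hat b_\Omega]_\times,\quad\dot{\hat P}=\hat V,\quad\dot{\hat V}=\hat R(a_m-\hat b_a)+\mathsf g,\quad\dot J=\hat R,\quad\dot H=J,\tag{14}$$

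with $J(t_k)=H(t_k)=0$. Denote the final values by $J_k,H_k$, and put $L_k=J_k-H_k/h_k$.

---

**Algorithm 1: Sampled nonlinear filter**

**Initialization.** Set $\hat R=\bar R_0$, $\hat P=\bar P_0$, $S=0_{3\times3}$, and $Z=0_{3\times1}$. Choose $\hat V,\hat b_\Omega,\hat b_a$ arbitrarily.

**For** $k=0,1,2,\dots$:

1. *Prediction.* Integrate (14) up to $t_{k+1}$.
2. *Gyroscope bias.* If $k=0$, set $\hat b_\Omega\leftarrow b^0$. Otherwise set $\hat b_\Omega\leftarrow\Pi\big(\hat b_\Omega-J_k^{-1}\Upsilon(\bar R_{k+1}\hat R^\top)\big)$.
3. *Navigation state.* Compute $w_V=(\bar P_{k+1}-\hat P)/h_k$. Set $(\hat R,\hat P,\hat V)\leftarrow(\bar R_{k+1},\bar P_{k+1},\hat V+w_V)$.
4. *Accumulation.* If $k>m$, let $\hat G_k=L_{k-1}+H_k/h_k$. Set $S\leftarrow S+\hat G_k^\top\hat G_k$ and $Z\leftarrow Z+\hat G_k^\top w_V$.
5. *Accelerometer bias.* If $k>m$ and $m$ divides $k$:
   - if $S\succeq\frac14m\mu^2\mathbf I_3$, set $\hat b_a\leftarrow\hat b_a-S^{-1}Z$ and $\hat V\leftarrow\hat V+L_kS^{-1}Z$;
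   - in either case, reset $S$ and $Z$ to zero.

---

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\theta<\kappa$. There are $c,C>0$, depending only on $\tau,\bar a,\bar b$, such that the following holds for $\varepsilon\le c\delta$. For every admissible motion and every initialization, Algorithm 1 satisfies $\mathcal E(t)\le C(1+\mathcal E(0))$ for all $t\ge0$. Moreover, for every $\ell>0$,*

$$\mathcal E(t)\le C_\ell e^{-\ell t}+\frac{C\varepsilon}{\kappa-\theta}\qquad\text{for all }t\ge\frac{C}{\sqrt{\kappa-\theta}},\tag{15}$$

*where $C_\ell$ depends only on $\ell,\tau,\bar a,\bar b$.*

In particular, all five errors stay in an envelope $(\xi^0-\xi^\infty)e^{-\ell t}+\xi^\infty$ of the form used in [1]. Any $\ell>0$ and any $\xi^\infty\ge C\varepsilon/\delta$ are allowed, provided $\xi^0$ is large enough.

*Proof.* Constants may change from line to line. Choose $c$ so that $\varepsilon\le0.05$ and Appendix A applies.

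*Gyroscope bias and attitude.* Let $x_k=\|\tilde b_\Omega\|$ on interval $k$. For $k\ge1$ the projection ensures $x_k\le1/10$, so $\hat R$ turns at speed at most $5.65$. Project $J_k\mathbf e$ onto the value of $\hat R\mathbf e$ at the midpoint of the interval. For unit $\mathbf e$ this gives

$$\|J_k\mathbf e\|\ge\int_{-h_k/2}^{h_k/2}\cos(5.65t)\,dt\ge\frac{h_k}{10}.\tag{16}$$

The error $\tilde R=R\hat R^\top$ satisfies $\dot{\tilde R}=-\tilde R[\hat R(\tilde b_\Omega+n_\Omega)]_\times$. Thus $\|\tilde R-\mathbf I_3\|\le(t-t_k)x_k+2\varepsilon$. Integrating once more gives, at the end of the interval,

$$\|\Upsilon(\bar R_{k+1}\hat R^\top)+J_k\tilde b_\Omega\|\le\tfrac12h_k^2x_k^2+C\varepsilon .$$

The projection does not increase the distance to $b_\Omega$. So $y_k=5x_k$ satisfies $y_k\le1/2$ and $y_{k+1}\le y_k^2+C\varepsilon$. The excess $D_k=\max\{0,y_k-2^{-2^{k-1}}\}$ then satisfies $D_1=0$ and $D_{k+1}\le\frac34D_k+C\varepsilon$. With

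$$\eta_k=2^{-2^{k-1}}+\varepsilon,$$

it follows that $x_k\le C\eta_k$ for $k\ge1$, and $\|R-\hat R\|\le C\eta_k$ on interval $k$ for all $k\ge0$.

*Velocity.* On interval $k$,

$$\dot{\tilde V}=\hat R\tilde b_a+(R-\hat R)a-\hat Rn_a=\hat R\tilde b_a+O(\eta_k).$$

Hence $w_V=\tilde V(t_k)+H_k\tilde b_a/h_k+O(\eta_k)$, and after Step 3

$$\tilde V=L_k\tilde b_a+O(\eta_k).$$

Step 5 preserves this relation. Consequently, on every interval $k\ge1$,

$$w_V=\hat G_k\tilde b_a+O(\eta_{k-1}),\qquad\mathcal E\le C(\|\tilde b_a\|+\eta_{k-1}).\tag{17}$$

Also $\hat G_k=\int\Lambda_k\hat R\,dt=G_k+O(\eta_{k-1})$.

*Accelerometer bias.* Block $j\ge1$ consists of the indices $jm<k\le(j+1)m$. If its update is accepted, the stacked matrices $\hat G_k$ have least singular value at least $\sqrt m\,\mu/2$. By (17), the error after the update then satisfies

$$\|\tilde b_a\|\le C\eta_{jm}/\mu.\tag{18}$$

By Lemma 4, the update is accepted whenever $C\eta_{jm}\le\mu/2$.

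From (13), $1/\mu\le C/\delta$, $1/\mu\le Cm^2$, and $m\le C\delta^{-1/2}$. The right side of (18) is therefore bounded by a constant. Together with (17) and a direct bound on the first interval, this proves the uniform bound.

For small $c$, every block with $j\ge j_0$ is accepted, where $j_0$ depends only on $\tau,\bar a,\bar b$. On an interval $k\ge(j_0+4)m$, the last completed block has $j\ge j_0$ and $jm\ge k/2$. By (17) and (18),

$$\mathcal E\le Ck^2\,2^{-2^{k/2-1}}+C\varepsilon/\delta .$$

Since $t<k+1$ on that interval, (15) follows. ∎

## IV. Limits of Guaranteed Performance

In this section $t_k=k$, a schedule that Assumption 1 always permits. Write $\Delta q_k=q_{k+1}-q_k$ and $\Delta^2q_k=q_{k+1}-2q_k+q_{k-1}$.

All lower bounds use one construction. Let $\varphi$ be $\theta$-Lipschitz, let $R(t)$ be the rotation by $\varphi(t)$ about $\mathbf e_3$, and let $\ddot p=e^{i\varphi}$. For $0\le\lambda\le\bar a-\|\mathsf g\|$, the two motions

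$$P^\pm=\pm\lambda p,\qquad a^\pm=\pm\lambda\mathbf e_1-R^\top\mathsf g,\qquad b_a^\pm=\mp\lambda\mathbf e_1,\qquad b_\Omega=0\tag{19}$$

are admissible. They have the same attitude and the same IMU readings.

For an angle function on $[0,1]$ with $\varphi(0)=0$, let

$$M_0=\int_0^1(1-x)e^{i\varphi}dx,\qquad M_1=\int_0^1xe^{i(\varphi-\varphi(1))}dx .$$

Their real parts are $\alpha$ and $\beta$. When such functions are concatenated continuously, (2) becomes

$$\Delta^2p(k)=e^{i\varphi(k)}\big(M_1^{(k-1)}+M_0^{(k)}\big).\tag{20}$$

For a profile, $M_1=\overline{M_0}$. Repeating it by $\varphi(t+1)=\varphi(t)+\Phi$ thus gives

$$\Delta^2p(k)=F_\varphi e^{ik\Phi}.\tag{21}$$

### A. Convergence and Transient Performance

**Theorem 2.** *Let $t_k=k$ and $\varepsilon=0$.*

1. *If $\theta\ge\kappa$, there are two admissible motions with identical data for all time and different accelerometer biases. Neither their position difference nor their velocity difference tends to zero. If $\theta>\kappa$, the motions can be taken smooth.*
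2. *There is an absolute constant $c>0$ such that, for $0<\delta\le c$, two admissible motions have identical data on $[0,c\delta^{-1/2}]$ while their accelerometer biases differ by $2(\bar a-\|\mathsf g\|)$.*

Together with Theorem 1, this shows that **a noise-free estimator with $\mathcal E(t)\to0$ for all admissible motions and schedules exists if and only if $\theta<\kappa$.** It also shows that the settling time in (15) has the optimal order.

*Proof.* 1) Repeat $\varphi_*$ and take $p(0)=p(1)=0$. By (21), $p(k)=0$ for all $k$, so the motions (19) with $\lambda>0$ give identical frames. Since $p(t+1)=e^{i\Phi}p(t)$ and $\|\ddot p\|=1$, both $\|p\|$ and $\|\dot p\|$ are periodic and not identically zero.

For $\theta>\kappa$, the pair $(\theta,\gamma_*)$ satisfies (6), and $f(\theta,\gamma_*)<0$. Convolving the repeated profile with a narrow even mollifier gives a smooth repeated $\theta$-profile with $F<0$. The zero profile has $F=1$, so some multiple of the smooth profile by a factor in $(0,1)$ has $F=0$. The same argument applies to it.

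2) By Lemma 1, on an open interval $I$ about $1/2$,

$$e^{i\varphi_*}=-(1-x+xe^{-i\gamma_*})/r,\qquad|\varphi_*'|<4.5,$$

where $r=|1-x+xe^{i\gamma_*}|$. Consider

$$\varphi=\frac\theta\kappa\,\varphi_*+\sum_{j=1}^3y_j\chi_j,\qquad\chi_j\in C_c^\infty(I).$$

For small $\delta$ and $y$, this function is $\theta$-Lipschitz. At $\delta=0$ and $y=0$, one has $M_0=iM_*$ and $M_1=-iM_*$ for some real $M_*$. There, the derivative of $(\operatorname{Re}M_0,\operatorname{Im}M_0,\operatorname{Im}M_1)$ in a direction $\chi$ is the integral of $\chi$ against

$$-\frac1r\Big(x(1-x)\sin\gamma_*,\ \ (1-x)^2+x(1-x)\cos\gamma_*,\ \ x^2+x(1-x)\cos\gamma_*\Big).$$

These three functions are linearly independent on $I$. Choose the $\chi_j$ so that the Jacobian in $y$ is invertible. The implicit function theorem gives a smooth family, indexed by small $(\delta,\varsigma)$, with

$$M_0=\varsigma+iM_*,\qquad M_1=-\varsigma+F(\delta,\varsigma)-iM_*,$$

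where $F(\delta,\varsigma)$ is the value of $F$ on the corresponding arc. Lemma 1 gives $F(0,\varsigma)\ge0=F(0,0)$. Hence $\partial_\varsigma F(0,0)=0$ and $|F(\delta,\varsigma)|\le C(\delta+\varsigma^2)$.

Concatenate these pieces with $\varsigma_0=0$ and $\varsigma_{k+1}=\varsigma_k-F(\delta,\varsigma_k)$. Then (20) vanishes at every junction. While $|\varsigma_k|\le\sqrt\delta$, each step changes $\varsigma_k$ by at most $2C\delta$. The construction therefore continues for at least $\lfloor1/(2C\sqrt\delta)\rfloor$ intervals. Keep the attitude constant afterwards, take $p(0)=p(1)=0$, and use (19) with $\lambda=\bar a-\|\mathsf g\|$. ∎

### B. Steady-State Performance

Let $\kappa_0\approx4.0575$ be the root in $(\pi,2\pi)$ of $\tan(\theta/2)=-\theta/2$. Define

$$\Gamma(\theta)=\begin{cases}\theta^2,&0<\theta\le\kappa_0,\\[4pt]\displaystyle\max_{0\le\gamma\le\pi}\frac{2-2\cos\gamma}{f(\theta,\gamma)},&\kappa_0<\theta<\kappa.\end{cases}\tag{22}$$

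**Lemma 5.** *Let $0<\theta<\kappa$ and $\rho=1/\Gamma(\theta)$. There are a $\theta$-profile $\varphi$ and a weight $W(x)=W(1-x)>0$ on $(0,1)$ with the following properties. The numbers*

$$z=2-2\cos\Phi,\qquad v=\int_0^1(1-x)s_0\,dx+\rho\sin\Phi$$

*are positive, and $F_\varphi=\rho z$. Every $\theta$-arc satisfies*

$$\mathcal F(u):=F(u)-\rho\|B-A\|^2\ge\int_0^1\frac{\|d\|^2}{W}\,dx.\tag{23}$$

*Finally,*

$$\int_0^1W\,dx\le\frac{2v^2z}{\rho},\qquad\int_0^1(1-2x)^2W\,dx\le\frac{2v^2z}{\rho}+16v\sin\Phi.\tag{24}$$

*Proof.* See Appendix B. ∎

**Theorem 3.** *Let $t_k=k$ and $\theta<\kappa$. Suppose that the IMU is biased but noise-free, that $\bar R_k=R(k)$, and that $\|\bar P_k-P(k)\|\le\varepsilon$ with $\Gamma(\theta)\varepsilon\le\bar a-\|\mathsf g\|$. Then*

$$\min_{\text{estimators}}\ \ \sup_{\text{admissible motions, noise}}\ \ \limsup_{t\to\infty}\|\tilde b_a(t)\|=\Gamma(\theta)\,\varepsilon .\tag{25}$$

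*Moreover, $\Gamma(\theta)>\theta^2$ for $\kappa_0<\theta<\kappa$, and $2/\delta\le\Gamma(\theta)\le400/\delta$ for $5\le\theta<\kappa$.*

In physical units the value is $\Gamma(\omega h)\varepsilon/h^2$. It equals $\omega^2\varepsilon$ exactly when $\omega h\le\kappa_0$. In that range a faster camera does not improve this guarantee at all. The last bound shows that the noise gain in (15) has the optimal order as $\theta\to\kappa$.

*Proof. Lower bound.* Repeat the profile of Lemma 5. By (21), one can take $p(k)=-\rho e^{ik\Phi}$ for all $k$. With $\lambda=\varepsilon/\rho$, both motions (19) are consistent with the readings $\bar P_k=0$. Their biases are $2\lambda$ apart, so every estimator has an asymptotic error of at least $\lambda$ on one of them.

*An energy inequality.* Let $u:[0,N]\to\mathbb S^2$ be $\theta$-Lipschitz, let $\ddot p=u$, and write $p_k=p(k)$, $u_k=u(k)$. The claim is

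$$\sum_{k=0}^N\|p_k\|^2\ge\rho^2N-C_\theta\sqrt N.\tag{26}$$

Put $q_k=p_k+\rho u_k$, and let $\bar q$ be its piecewise linear interpolant. Define $d$ and $\mathcal F_k$ on each frame interval using the profile of Lemma 5. Substitute $(\sin\Phi)u=s_1A+s_0B+d$ in (2), and use $F_\varphi=\rho z$. This gives

$$(\sin\Phi)\,\Delta^2q_k=v(\Delta^2u_k+zu_k)+\int\Lambda_kd\,dt.\tag{27}$$

Sum between frames $i$ and $j$. Let $\simeq$ denote equality up to boundary terms of size at most

$$C_\theta\big(1+\|p_i\|^2+\|p_{i+1}\|^2+\|p_{j-1}\|^2+\|p_j\|^2\big).$$

By (2), (3), and summation by parts, $\sum\mathcal F_k\simeq-\sum\Delta q_k\cdot\Delta u_k$. Taking the inner product of (27) with $q_k$ and summing therefore yields

$$-\sin\Phi\sum\|\Delta q_k\|^2\simeq v\sum\mathcal F_k+vz\sum q_k\cdot u_k+\int\bar q\cdot d\,dt .$$

Since $\|p_k\|^2-\rho^2=\|q_k\|^2-2\rho\,q_k\cdot u_k$,

$$\frac{vz}{2\rho}\sum(\|p_k\|^2-\rho^2)\simeq\sum\Big[\frac{vz}{4\rho}\big(\|q_k\|^2+\|q_{k+1}\|^2\big)+\sin\Phi\,\|\Delta q_k\|^2+v\mathcal F_k+\int_k^{k+1}\bar q\cdot d\,dt\Big].$$

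On one interval write $\bar q=q_e+(2x-1)q_o$. By (23), the last two terms together are at least $-\int W\|\bar q\|^2/(4v)$. Since $W$ is symmetric, the bracket is at least

$$\Big(\frac{vz}{2\rho}-\frac{\int W}{4v}\Big)\|q_e\|^2+\Big(\frac{vz}{2\rho}+4\sin\Phi-\frac{\int(1-2x)^2W}{4v}\Big)\|q_o\|^2,$$

which is nonnegative by (24).

If the left side of (26) exceeds $\rho^2N$, there is nothing to prove. Otherwise, by averaging, $i$ can be chosen among the first $\lceil\sqrt N\rceil$ frames and $j$ among the last, with boundary terms $O(\sqrt N)$. This proves (26) for large $N$, and enlarging $C_\theta$ covers the rest.

*Upper bound.* By Appendix A, the first interval determines $b_\Omega$, and hence $R(t)$, exactly. The position is then a known affine function of $(P(0),V(0),b_a)$. Fit these parameters by least squares to $\bar P_0,\dots,\bar P_N$. The fitted position errors at the frames are an orthogonal projection of the noise, so their squares sum to at most $(N+1)\varepsilon^2$. The position error $P-\hat P$ has second derivative $R\tilde b_a$. By (26),

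$$\|\tilde b_a\|^2\big(\rho^2N-C_\theta\sqrt N\big)\le(N+1)\varepsilon^2 .$$

Letting $N\to\infty$ proves (25).

*Bounds on $\Gamma$.* For $\theta>\kappa_0$ one has $2\sin\nu+\theta\cos\nu<0$. Thus (7), with $\zeta$ slightly below $\nu$, gives an arc with $F<\|B-A\|^2/\theta^2$. Lemma 1 then gives $\Gamma>\theta^2$. The bound $400/\delta$ follows from Lemma 3. The bound $2/\delta$ follows from $f(\theta,\gamma_*)\le\delta/4$ and $2-2\cos\gamma_*>1/2$. ∎

## V. Numerical Results

The proofs use only the definition of $\kappa$ and the bounds $5<\kappa<5.5$. To evaluate it, let $\theta+\gamma\ge2\pi$ and $g=\gamma/2$, and let $\chi\in[0,g)$ solve $\theta(1-\tan\chi/\tan g)=2(\pi+\chi-g)$. Integrating (4) gives

$$f(\theta,\gamma)=\frac{4\sin g\,(\sin g+\sin\chi)}{\theta^2}-\frac{\cos^2g}{\sin g}\int_0^\chi\sec^3y\,dy .$$

Numerical minimization gives $\kappa\approx5.4509$ and $\gamma_*\approx1.31$. The critical motion spins at full speed about one axis, except during the middle $7\%$ of each frame interval, when it turns slowly backwards.

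| Frame rate | Value $\omega^2\varepsilon$ in Theorem 3 holds up to | Convergence for all motions is impossible from |
|---|---|---|
| 20 Hz, as in [1] | 81 rad/s | 109 rad/s |
| 1 Hz | $232^\circ$/s | $312^\circ$/s |
| 0.1 Hz | $23^\circ$/s | $31^\circ$/s |

At 20 Hz, Algorithm 1 has $m=1$ for angular speeds up to 100 rad/s. It needs no coarse alignment for gyroscope biases up to 1 rad/s.

## VI. Conclusion

Under Assumptions 1 and 2, navigation with both IMU biases can be guaranteed for every motion exactly when the angular speed bound times the frame interval is below $\kappa$. A recursive filter reaches this limit, with optimal orders of settling time and small-noise gain. For periodic frames with position noise, the best steady-state error of the accelerometer bias is given exactly by (22). When the attitude and the IMU are also noisy, only its order near $\kappa$ has been determined. The constants in (13) have not been optimized.

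## Appendix A: Quaternion Bound and Coarse Alignment

Consider two attitude paths on $[0,t_1]$ with the same initial value. Let their angular velocities be $\Omega$ and $\Omega+w$, both of norm at most $5.65$, where $w$ is constant and $\|w\|\le2\bar b$. Then

$$\|R(t_1)-R'(t_1)\|\ge c_0\|w\|,\qquad c_0=\frac{\tau}{10}\cos\frac{\bar b}{2}>0.\tag{28}$$

To see this, lift the paths to unit quaternions $Q,Q'$ with the same initial value, and set $E=QQ'^{-1}$. Then $\dot E=-\frac12QwQ'^{-1}$. For $w\ne0$, the curve $E$ has speed $\|w\|/2$, and its unit tangent moves at speed at most $5.65$. Project the chord onto the midpoint tangent, as in (16) and in the classical comparison of Schur [15]. This gives $\|E(t_1)-1\|\ge t_1\|w\|/20$. The spherical distance $\vartheta$ from $1$ to $E(t_1)$ is at most $\bar b$. Finally,

$$\|R(t_1)-R'(t_1)\|=2\sin\vartheta=2\|E(t_1)-1\|\cos(\vartheta/2),$$

which proves (28).

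With exact gyroscope and attitude data, $b_\Omega$ is therefore the only $b$ with $\|b\|\le\bar b$ and $\|\Omega_m-b\|\le\theta$ that carries $\bar R_0$ to $\bar R_1$.

With noise, fix a finite $(c_0/40)$-net inside the ball $\|b\|\le\bar b$. For each net point integrate $\dot R_b=R_b[\Omega_m-b]_\times$ from $\bar R_0$. Among the points with $\|\Omega_m-b\|\le5.6$ on $[0,t_1]$, let $b^0$ minimize $\|R_b(t_1)-\bar R_1\|$.

The point nearest to $b_\Omega$ qualifies, and its residual is at most $c_0/40+3\varepsilon$. Removing the noise changes any residual by at most $3\varepsilon$. So (28) gives $c_0\|b_\Omega-b^0\|\le c_0/40+6\varepsilon$. Hence $\|b_\Omega-b^0\|\le1/20$ whenever $\varepsilon\le c_0/240$.

## Appendix B: Proof of Lemma 5

Whenever $F_\varphi=\rho z$, one has $\mathcal F=F-F_\varphi+2\rho\sigma$. In the first two cases take $\varphi=\theta x$. Then $z=4\sin^2\nu$, $F_\varphi=z/\theta^2$, $v=1/\theta$, and $2v^2z/\rho=8\sin^2\nu$.

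**Case 1: $\theta\le\pi$.** The quantities $c_A,c_B,\sigma,s_0,s_1,\sin\Phi$ are nonnegative. By (9), $\mathcal F\ge2\rho\sigma$ and $\|d\|^2\le2s_0s_1\sigma$. Concavity of the sine gives

$$s_0s_1=\sin^2\nu-\sin^2(\nu(1-2x))\le4x(1-x)\sin^2\nu .$$

So (23) holds with the constant $W=\frac23\theta^2\sin^2\nu$. Since $\frac23\pi^2<8$, (24) holds too.

**Case 2: $\pi<\theta\le\kappa_0$.** Here $\varphi=\varphi_{\theta,\gamma}$ with $\gamma=2\pi-\theta$. Put $n=\nu\cos\nu+\sin\nu\ge0$. By (8) and (11),

$$\mathcal F\ge\int_0^1\frac{\|d\|^2}{W_0}\,dx-\frac{2\rho n}{s}\,\sigma .$$

For a second bound, use $c_A,c_B\ge0$ on $[1-\pi/\theta,1/2]$, and use (10) on $[0,1-\pi/\theta]$. Treat the other half symmetrically. Since $\int_0^{1-\pi/\theta}(-xs_1)\,dx=\rho(\theta-\pi-s)$, this gives

$$\mathcal F\ge\frac{2\rho(\theta-\pi)}{s}\,\sigma .$$

A convex combination cancels $\sigma$. Thus (23) holds with $W=W_0/\lambda$, where $\lambda=(\theta-\pi)/(\theta-\pi+n)$.

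Now $\int W_0=4s\,\mathrm{Si}(\nu)$, $\int(1-2x)^2W_0\le4s\nu/3$, and $4s=8\sin^2\nu/|\tan\nu|$. So (24) follows from

$$\mathrm{Si}(\nu)\le\lambda|\tan\nu|,\qquad\frac{\nu}{3\lambda|\tan\nu|}+\frac{2}{\nu|\tan\nu|}\le1.\tag{29}$$

Put $y=\nu-\pi/2\in(0,0.46)$. On this interval $y\cot y\ge0.925$ and $\sin y\ge0.96y$. Therefore

$$\lambda|\tan\nu|=\frac{2y\cot y}{2y+\cos y-\nu\sin y}\ge\frac{1.85}{1+0.5y-0.96y^2}>1.7 .$$

Also $\nu<2.03$, $\mathrm{Si}(\nu)<1.63$, and $\nu|\tan\nu|\ge0.925(1+\pi/(2y))>4$. These bounds prove (29).

**Case 3: $\kappa_0<\theta<\kappa$.**

*Choice of the profile.* Put $T=\tan(\gamma/2)$ and

$$\mathcal K_x(y)=\cos y-xT\sin y,\qquad K(\theta,\gamma)=\int_0^{1/2}\mathcal K_x(\varphi_{\theta,\gamma}(x))\,dx .$$

The function $\mathcal K_x$ decreases on $[0,\pi-\arctan(xT)]$, and

$$\theta^2\int_0^{1/2}\mathcal K_x(\theta x)\,dx=\theta\sin\nu-T(\sin\nu-\nu\cos\nu).\tag{30}$$

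At $\gamma=2\pi-\theta$, this gives $\theta^2K=(\nu-|\tan\nu|)\sin\nu>0$. For $\gamma_0=2\pi-\kappa_0$, it gives $K(\kappa_0,\gamma_0)=0$. At $\gamma_0$ one has $T=\kappa_0/2$ and

$$\kappa_0x\le\varphi_{\theta,\gamma_0}(x)\le\pi-\arctan(xT).$$

For $x\le0.4$, the upper bound holds because $\theta x<3\pi/4$ and $xT<1$. For $x\ge0.4$, it holds because $\tan\psi=2xT/(1+(1-2x)T^2)\ge xT$. Hence $K(\theta,\gamma_0)\le0$.

Choose $\gamma\in(2\pi-\theta,\gamma_0]$ with $K(\theta,\gamma)=0$. Then (6) holds. Take $\varphi=\varphi_{\theta,\gamma}$, and for the moment define $\rho=f(\theta,\gamma)/z>0$. The addition formulas give

$$\rho s-\int_0^{1/2}xs_1\,dx=K/T=0 .$$

Thus (11) is exactly (23) with $W=W_0$.

For any $\gamma'\in[0,\pi]$, let $u$ equal $e^{i\varphi_{\theta,\gamma'}(x)}$ for $x\le1/2$ and $e^{-i(\gamma'+\varphi_{\theta,\gamma'}(1-x))}$ for $x>1/2$. The last assertion of Lemma 2 applies to it and gives $f(\theta,\gamma')\ge\rho(2-2\cos\gamma')$. So $\rho=1/\Gamma(\theta)$, as required.

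*Reduction of (24).* One now has $v=\int_0^{1/2}(1-x)s_0\,dx>0$. Put $\Sigma=\int_0^{1/2}(s_0/x)\,dx$. Then $\int W=4s\Sigma$ and $\int(1-2x)^2W=4s\Sigma-16sv$. Both inequalities in (24) reduce to $\rho\Sigma/T\le v^2$.

Define

$$v_0(\theta)=\int_0^{1/2}(1-x)\sin\theta x\,dx=\frac{2-\cos\nu}{2\theta}-\frac{\sin\nu}{\theta^2},\qquad Y(\theta)=\frac1\theta-\frac{\cot\nu}{2}.$$

One has $s_0\ge\sin\theta x$, with equality for $x\le0.28$. Hence $0\le\Sigma-\mathrm{Si}(\nu)\le5(v-v_0)$. Since $5v_0\le15/8\le2\,\mathrm{Si}(\nu)$, it follows that $v^2/\Sigma\ge v_0^2/\mathrm{Si}(\nu)$.

Next, $1/T\le Y(\theta)$. This is immediate if $T>2|\tan\nu|$. Otherwise $\mathcal K_x$ decreases on $[0,\nu]$, so (30) is at most $\theta^2K=0$, which is the stated bound. It remains to verify

$$\rho\,Y(\theta)\,\mathrm{Si}(\nu)\le v_0(\theta)^2.\tag{31}$$

*Verification of (31).* On $[4.05,5.5]$, the functions $Y$ and $\mathrm{Si}(\theta/2)$ increase, and $v_0$ is concave. By (23), $\rho\le F_\varphi/(4\sin^2\zeta)$ for any profile (7) of speed at most $\theta$. On each subinterval below, it therefore suffices to evaluate (7) at the left end, $Y$ and $\mathrm{Si}$ at the right end, and $v_0$ at both ends.

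| Range of $\theta$ | $\zeta$ | $\rho\le$ | $Y\le$ | $\mathrm{Si}\le$ | Product $\le$ | $v_0^2\ge$ |
|---|---|---|---|---|---|---|
| $[4.05,4.3]$ | 2.025 | 0.0610 | 0.560 | 1.67 | 0.0571 | 0.0605 |
| $[4.3,4.6]$ | 2.10 | 0.0533 | 0.665 | 1.73 | 0.0614 | 0.0625 |
| $[4.6,4.9]$ | 2.15 | 0.0430 | 0.808 | 1.77 | 0.0615 | 0.0625 |
| $[4.9,5.2]$ | 2.25 | 0.0312 | 1.024 | 1.81 | 0.0579 | 0.0625 |
| $[5.2,5.5]$ | 2.35 | 0.0167 | 1.393 | 1.83 | 0.0426 | 0.0625 |

This proves (31), and with it the lemma. ∎
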